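# The Kernel Condition under an Unknown Marginal: A Converse to Mercer's Theorem and Learning Rates for Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error analysis of coefficient regularization with indefinite kernels rests on a kernel condition that depends on the unknown marginal distribution. We ask which kernels satisfy it for every marginal. We answer this for continuous symmetric kernels with linearly independent sections, on domains of dimension at least two. The condition holds for every marginal if and only if the kernel matrices have boundedly many eigenvalues of one sign. Otherwise, for a generic marginal, even the individual terms of the Mercer series are unbounded. The condition holds with a constant independent of the marginal if and only if the kernel is, up to sign, positive definite or hyperbolic, and we find the best constant. For rough regression functions, the same two classes determine when block-wise streaming regression attains the capacity independent rate. Sigmoid kernels and indefinite differences of Gaussians lie outside both classes. In particular, being a difference of Mercer kernels, which has been quoted as sufficient for the kernel condition, is not sufficient.**

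***Index Terms*—learning theory, indefinite kernels, kernel condition, Mercer's theorem, streaming data, learning rates**

## I. Introduction

MANY similarity functions used in machine learning are not positive semi-definite. Coefficient regularization can use them directly, since its optimization problem is convex for any kernel [1].

Its refined error analysis relies on the *kernel condition* of Wu [2], a bound on the weighted sum of squares of the singular functions of the integral operator. Under this condition, learning rates have been derived for a single data set [3], for divide and conquer learning [4] and for distribution regression [5]. Pan and Sun [6] used it to carry the streaming scheme of [7] over to indefinite kernels.

The singular functions depend on the marginal distribution, which the learner does not know. For streaming data, the kernel is fixed before the blocks arrive. It is therefore natural to look for kernels that satisfy the condition for all marginals.

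Mercer kernels do so. By a classical extension of Mercer's theorem, so do symmetric kernels with finitely many eigenvalues of one sign. A much wider class is quoted in [5, Section 2] and attributed there to [3]: all kernels with a Kolmogorov decomposition, including linear combinations of positive definite kernels. On the negative side, Jeong and Townsend [8] constructed particular continuous kernels on an interval whose Mercer series for Lebesgue measure fail to converge absolutely or uniformly.

This paper shows that in dimension at least two the classical sufficient condition is also necessary, and that the distinction is visible in the learning rates. We first recall the learning scheme.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y|x)$. Let $K$ be a continuous kernel on $X$. Given an independent sample $D=\{(x_i,y_i)\}_{i=1}^n$ and $\lambda>0$, put $f_\alpha=\sum_i\alpha_iK(\cdot,x_i)$ and

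$$f_{D,\lambda}=f_{\alpha_D},\qquad \alpha_D=\arg\min_{\alpha\in\mathbb R^n}\ \frac1n\sum_{i=1}^n\big(f_\alpha(x_i)-y_i\big)^2+\lambda n|\alpha|^2. \tag{1}$$

Independent blocks $D_s$ of sizes $n_s$ arrive at times $s=1,2,\dots$. The global estimator of [6] is

$$F_t=\sum_{s=1}^t\frac{n_s}{N_t}f_{D_s,\lambda_s},\qquad N_t=\sum_{s=1}^tn_s. \tag{2}$$

## II. Assumptions and main results

**Assumption II.1.** *The space $X$ is infinite, and $X\setminus S$ is connected for every finite set $S$.*

This holds for the closure of any bounded connected open subset of $\mathbb R^d$ with $d\ge2$.

**Assumption II.2.** *The kernel $K$ is continuous and symmetric, and the sections $K(\cdot,x)$, $x\in X$, are linearly independent.*

Independence is necessary for consistency under all distributions. Indeed, a relation $\sum_xc_xK(\cdot,x)=0$ forces $\sum_xc_xF_t(x)=0$ for every sample.

Let $\mathcal M(X)$ be the compact metrizable space of Borel probability measures on $X$, with the weak topology. For $\nu\in\mathcal M(X)$ with support $X_\nu$, define

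$$L_\nu u(x)=\int_XK(x,z)u(z)\,d\nu(z),\qquad u\in L^2_\nu .$$

Write the nonzero eigenvalues of $L_\nu$ as $\zeta_l\sigma_l$, where $\zeta_l=\pm1$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Let $\varphi_l$ be corresponding orthonormal eigenfunctions, extended continuously to $X$ by $\varphi_l=\zeta_l\sigma_l^{-1}L_\nu\varphi_l$. The *Mercer series* is $\sum_l\zeta_l\sigma_l\varphi_l(x)\varphi_l(x')$. For a symmetric kernel, the kernel condition reads

$$\kappa^2(\nu)\doteq\sup_{x\in X_\nu}\sum_l\sigma_l\varphi_l^2(x)<\infty. \tag{3}$$

We take the supremum over $X_\nu$ because no sample falls outside it. For marginals of full support, (3) is exactly Assumption II.2 of [6].

For a finite set $G\subset X$, let $K[G]=(K(x,x'))_{x,x'\in G}$. Let $q_+(K)$ and $q_-(K)$ be the suprema over $G$ of the numbers of positive and of negative eigenvalues of $K[G]$. The *index* of $K$ is

$$\operatorname{ind}K=\min\{q_+(K),q_-(K)\}.$$

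We call $K$ *hyperbolic* if $q_+(K)=1$ and $K(x,x)>0$ for all $x$. After normalization of the diagonal, these are the kernels of hyperbolic type studied in [9]. Neither notion involves a measure.

Our first result is a converse to Mercer's theorem.

**Theorem II.1.** *Under Assumptions II.1 and II.2, the following are equivalent.*

(a) *$\kappa(\nu)<\infty$ for every $\nu\in\mathcal M(X)$.*

(b) *The Mercer series converges uniformly for every $\nu$ of full support.*

(c) *$\operatorname{ind}K<\infty$.*

*Moreover, suppose that $\operatorname{ind}K=\infty$, and let $\omega$ be any positive function with $\omega(\sigma)\to0$ as $\sigma\to0$. Then there is a dense $G_\delta$ subset of $\mathcal M(X)$, consisting of measures of full support, on which*

$$\sup_l\frac{\sigma_l\|\varphi_l\|_\infty}{\omega(\sigma_l)}=\infty \tag{4}$$

*for every choice of the eigenfunctions.*

The constants in the known error bounds are powers of $\kappa$. The second result says when they can be made independent of the marginal.

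**Theorem II.2.** *Under Assumptions II.1 and II.2, $\sup_\nu\kappa(\nu)<\infty$ if and only if $K$ or $-K$ is positive semi-definite or hyperbolic. If $K$ is hyperbolic, then*

$$\sup_\nu\kappa^2(\nu)=\max_{x,z\in X}\Big\{\frac{2K(x,z)^2}{K(z,z)}-K(x,x)\Big\}. \tag{5}$$

The third result shows that both classes govern the algorithm itself. Let $\mathcal P_\beta$ be the set of distributions with

$$|y|\le1\ \text{almost surely},\qquad f_\rho=|L_{\rho_X}|^\beta g_\rho,\qquad\|g_\rho\|_{L^2_{\rho_X}}\le1 .$$

This is the prior condition of [6], written so that it makes sense without (3). Put $\mathcal R_t(\rho)=\mathbf E\|F_t-f_\rho\|^2_{L^2_{\rho_X}}$.

**Theorem II.3.** *Let Assumptions II.1 and II.2 hold, and let $0<\beta<\frac12$. Suppose that $a_1s^p\le n_s\le a_2s^p$ with $a_1>0$ and $p>\frac1{2\beta}$.*

(i) *If $K$ or $-K$ is positive semi-definite or hyperbolic, then the choice $\lambda_s=N_s^{-2/(2\beta+1)}$ gives*

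$$\sup_{\rho\in\mathcal P_\beta}\mathcal R_t(\rho)\le C_1N_t^{-\frac{2\beta}{2\beta+1}}.$$

*For every other kernel there is $C_2>0$ such that, for any choice of the $\lambda_s$ and all $t$,*

$$\sup_{\rho\in\mathcal P_\beta}\mathcal R_t(\rho)\ge C_2N_t^{-\beta}.$$

(ii) *If $\operatorname{ind}K<\infty$, then the same choice $\lambda_s=N_s^{-2/(2\beta+1)}$ gives $\mathcal R_t(\rho)=O\big(N_t^{-2\beta/(2\beta+1)}\big)$ for each $\rho\in\mathcal P_\beta$. If $\operatorname{ind}K=\infty$, there is a single noise free $\rho\in\mathcal P_\beta$, with marginal of full support, such that for any choice of the $\lambda_s$,*

$$\mathcal R_t(\rho)\ge\frac{N_t^{-\beta}}{\log N_t}\qquad\text{for infinitely many }t.$$

Since $\beta<\frac{2\beta}{2\beta+1}$ in this range, both parts are equivalences. Each of the three resulting types of behavior occurs among standard kernels.

**Corollary II.1.** *Let $X$ be the closure of a bounded connected open subset of $\mathbb R^d$ containing $0$, where $d\ge2$. The following kernels satisfy Assumption II.2.*

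(i) *The multiquadric $(1+|x-x'|^2)^{1/2}$ is hyperbolic, and $\sup_\nu\kappa^2(\nu)=1+2(\operatorname{diam}X)^2$.*

(ii) *The distance $|x-x'|$ has $\kappa(\nu)<\infty$ for every $\nu$, but $\sup_\nu\kappa(\nu)=\infty$.*

(iii) *The sigmoid $\tanh(a\langle x,x'\rangle+b)$ with $a,b\ne0$ has infinite index. So does every linear combination of Gaussian kernels whose Fourier transform changes sign, such as $2e^{-|x-x'|^2}-e^{-2|x-x'|^2}$. These kernels violate (3) for a generic marginal.*

The last result shows that dimension one is different.

**Theorem II.4.** *On $X=[0,1]$, the kernel $K(x,x')=e^{-xx'}$ satisfies Assumption II.2 and has infinite index, yet $\sup_\nu\kappa(\nu)<\infty$.*

The proofs are given in Section V. We add four comments.

1) Corollary II.1(iii) shows that the sufficient condition quoted in [5] is not correct in the form stated there. Results that take (3) as a hypothesis are unaffected.

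There is also a direct counterexample for Lebesgue measure on $[0,1]$. Take continuous functions $u_k,v_k\ge0$ with maximum $1$, pairwise disjoint supports, and $L^2$ norms satisfying $\|v_k\|\le4^{-k}\|u_k\|$. The kernel
$$K=\sum_{k\ge1}2^{-k}(u_k\otimes v_k+v_k\otimes u_k)$$
is the difference of the two Mercer kernels $\sum_k2^{-k-1}(u_k\pm v_k)\otimes(u_k\pm v_k)$. Its eigenvalues are $\pm2^{-k}\|u_k\|\|v_k\|$, with eigenfunctions $(u_k/\|u_k\|\pm v_k/\|v_k\|)/\sqrt2$. At a point where $v_k=1$, the sum in (3) equals $2^{-k}\|u_k\|/\|v_k\|\ge2^k$.

2) One might weaken (3) to $\sup_x\sum_l\sigma_l^r\varphi_l^2(x)<\infty$, in the manner of the embedding condition in [10]. For $r=2$ this always holds, by Bessel's inequality. For a kernel of infinite index, (4) with $\omega(\sigma)=1/\log(2+1/\sigma)$ shows that it fails generically for all $r<2$. No amount of smoothness prevents this.

3) The rate $N_t^{-2\beta/(2\beta+1)}$ is the capacity independent benchmark used in [6], where the rate obtained for $\beta<\frac12$ is $N_t^{-\beta p/(2(1+p))}$. Our lower bounds use only the fact that $F_t$ lies in the span of the sections at the observed inputs. They therefore also cover other penalties, other weights, data driven parameters, and processing all the data at once.

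4) Theorem II.4 shows that Assumption II.1 cannot be dropped. Applied to the first coordinate on $[0,1]^2$, it shows that independence of the sections cannot be dropped either. We do not classify asymmetric kernels, and we claim no separation of rates for $\beta\ge\frac12$. The marginals in (4) need not have densities. In the negative part of Theorem II.2, however, $\kappa$ is unbounded already over smooth positive densities when $X$ is as in Corollary II.1.

## III. Eigenfunction bounds from kernel matrices

Throughout, $C_K=\max\{1,\|K\|_\infty\}$. If $H$ is a symmetric kernel and $H[S]$ is invertible, its Schur complement is

$$H^S(x,x')=H(x,x')-H(x,S)H[S]^{-1}H(S,x'),\qquad H^\emptyset=H.$$

For $G$ disjoint from $S$, the matrix $H[S\cup G]$ is congruent to $H[S]\oplus H^S[G]$.

The first lemma follows the sign of a determinant while the points move. This device goes back to Mairhuber [11].

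**Lemma III.1.** *Let $Y$ be a metric space, not necessarily compact, with the property in Assumption II.1. Let $H$ be a continuous symmetric kernel on $Y$ such that every $H[G]$ is invertible. Then $H$ or $-H$ is positive definite or hyperbolic.*

*Proof:* For finite $S$, the function $x\mapsto\det H[S\cup\{x\}]$ has no zero on the connected set $Y\setminus S$. Exchanging one point at a time, we see that the sign $d_m$ of $\det H[G]$ depends only on $m=|G|$.

Put $d_0=1$ and $e_m=d_m/d_{m-1}$. Then $H^S(x,x)$ has sign $e_{|S|+1}$ for $x\notin S$. The eigenvalues of $H[G]$ have the signs $e_1,\dots,e_{|G|}$, in some order.

Suppose that $|S|=m$ and $e_{m+1}\ne e_{m+2}$. Then for distinct $x,x'\notin S$,
$$H^S(x,x')^2>H^S(x,x)H^S(x',x')>0.$$
So $H^S$ has no zero on the connected set $(Y\setminus S)^2$, and it keeps the sign of its diagonal. That is,

$$e_{m+1}H^S(x,x')>\sqrt{H^S(x,x)H^S(x',x')}. \tag{6}$$

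We claim that $e_2=e_3$. After a change of sign and a diagonal rescaling, we may assume that $H(x,x)=1$. Suppose that $e_2\ne e_3$, and let $a,b,c$ be the off-diagonal entries of $H$ at three distinct points. By (6) with $m=1$,

$$e_2(a-bc)>\sqrt{(1-b^2)(1-c^2)}, \tag{7}$$

and the same holds after any permutation of $a,b,c$.

- If $e_2=1$, then $a,b,c$ are the cosines of angles $\theta_a,\theta_b,\theta_c\in(0,\pi)$. Inequality (7) says that $\cos\theta_a>\cos(\theta_b-\theta_c)$.
- If $e_2=-1$, then (6) with $m=0$ gives $a,b,c>1$, so they are the hyperbolic cosines of some $\theta_a,\theta_b,\theta_c>0$. Inequality (7) says that $\cosh\theta_a<\cosh(\theta_b-\theta_c)$.

In both cases $\theta_a<|\theta_b-\theta_c|$. This is impossible when $\theta_a$ is the largest of the three, and the claim follows.

Applying the claim to $H^S$ on $Y\setminus S$ gives $e_{m+2}=e_{m+3}$ for every $m\ge0$. Hence $e_1H$ is positive definite if $e_1=e_2$, and hyperbolic otherwise. ■

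We call $(G,c,z)$ a *singular triple* if $G\subset X$ is finite, $c\in\mathbb R^G$, and the function $h=\sum_{x\in G}c_xK(\cdot,x)$ satisfies

$$h=0\ \text{on }G,\qquad h(z)=\|h\|_\infty=1. \tag{8}$$

**Lemma III.2.** *Let Assumptions II.1 and II.2 hold.*

(i) *If neither $K$ nor $-K$ is positive semi-definite or hyperbolic, then a singular triple exists.*

(ii) *If $\operatorname{ind}K=\infty$, then for every finite set $S$ there is a singular triple with $G\supseteq S$.*

*Proof:* Suppose that $K[G]c=0$ with $c\ne0$. Then $h$ vanishes on $G$, and $h\not\equiv0$ by Assumption II.2. Rescaling $c$ gives (8). So it suffices to find a singular matrix $K[G]$, and (i) follows from Lemma III.1.

For (ii), suppose that $K[G]$ is invertible for all $G\supseteq S$. Then Lemma III.1 applies to $K^S$ on $X\setminus S$, so $\operatorname{ind}K^S\le1$. The congruence above and eigenvalue interlacing give $\operatorname{ind}K\le|S|+1$, a contradiction. ■

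The next proposition gives the upper bounds for $\kappa$. Its first part is classical; see for instance [8, Section 3.3].

**Proposition III.1.** *Let Assumptions II.1 and II.2 hold. If $\operatorname{ind}K<\infty$, then for every $\nu$ we have $\kappa(\nu)<\infty$, and the Mercer series converges uniformly on $X_\nu\times X_\nu$. If $K$ is hyperbolic, then (5) holds.*

*Proof:* We may assume that $q=q_-(K)<\infty$. Then $L_\nu$ has at most $q$ negative eigenvalues. Otherwise the form $\iint K\,d\pi\,d\pi$ would be negative definite on the span of $q+1$ of the signed measures $\varphi_l\,d\nu$. It would remain so after discretizing these measures on a fine partition, which contradicts the definition of $q$.

The continuous kernel $K+2\sum_{\zeta_l=-1}\sigma_l\varphi_l\otimes\varphi_l$ represents the positive operator $|L_\nu|$. Mercer's theorem on $X_\nu$ now gives the uniform convergence, together with

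$$\sum_l\sigma_l\varphi_l^2(x)=K(x,x)+2\sum_{\zeta_l=-1}\sigma_l\varphi_l^2(x),\qquad x\in X_\nu. \tag{9}$$

This proves the first part.

Now let $K$ be hyperbolic. Its kernel matrices of order two have nonpositive determinants, and $X$ is connected. Hence
$$K(x,z)\ge\sqrt{K(x,x)K(z,z)}>0.$$
Thus $L_\nu$ has exactly one positive eigenvalue $\sigma_+$. Its eigenfunction $\varphi_+$ can be taken nonnegative, since $\langle L_\nu|u|,|u|\rangle\ge\langle L_\nu u,u\rangle$.

Put $I=\int\sqrt{K(z,z)}\,\varphi_+(z)\,d\nu(z)$. Then

$$\sigma_+=\langle L_\nu\varphi_+,\varphi_+\rangle\ge I^2,\qquad 0\le\sigma_+\varphi_+(x)\le I\max_z\frac{K(x,z)}{\sqrt{K(z,z)}}.$$

Therefore $\sigma_+\varphi_+^2(x)\le\max_zK(x,z)^2/K(z,z)$. By (9) applied to $-K$, the sum in (3) equals $2\sigma_+\varphi_+^2(x)-K(x,x)$. This gives the upper bound in (5).

For the reverse bound, take $\nu=(1-\epsilon)\delta_z+\epsilon\delta_x$ and let $\epsilon\to0$. Then $\sigma_+\to K(z,z)$ and $\|\varphi_+\|_\infty\le C_K/\sigma_+$. The normalization gives $\varphi_+(z)\to1$, and the eigenvalue equation gives $\varphi_+(x)\to K(x,z)/K(z,z)$. ■

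Near a measure carried by a singular triple, the trivial bound $|\varphi_l|\le C_K/\sigma_l$ is attained up to a constant at arbitrarily small eigenvalues.

**Proposition III.2.** *Let $(G,c,z)$ be a singular triple, and let $\nu_0\in\mathcal M(X)$ have support $G$. There is $\gamma>0$ with the following property. For every $\delta>0$, every open neighborhood $\mathcal V$ of $\nu_0$ contains a nonempty open set $\mathcal W$ such that, for each $\nu\in\mathcal W$ and each choice of eigenfunctions, some $l$ satisfies*

$$\sigma_l<\delta,\qquad\sigma_l|\varphi_l(z)|>\gamma. \tag{10}$$

*Proof:* Let $m=|G|$ and $\nu_\epsilon=(1-\epsilon)\nu_0+\epsilon\delta_z$, where $0<\epsilon\le\frac12$. Define $u(x)=c_x/\nu_\epsilon(\{x\})$ for $x\in G$, and $u(z)=0$. Then $L_{\nu_\epsilon}u=h$, and in $L^2_{\nu_\epsilon}$ we have

$$\|h\|^2=\epsilon,\qquad\|u\|^2\le U^2\doteq2\sum_{x\in G}\frac{c_x^2}{\nu_0(\{x\})}.$$

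Put $u_l=\langle u,\varphi_l\rangle$. Since $z$ is an atom of $\nu_\epsilon$,
$$1=h(z)=\sum_l\zeta_l\sigma_l\varphi_l(z)u_l,$$
and the sum has at most $m+1$ terms. So some $k$ satisfies $\sigma_k|\varphi_k(z)||u_k|\ge1/(m+1)$.

We also have $|u_k|\le U$, $\sigma_k|\varphi_k(z)|\le C_K$ and $\sigma_k|u_k|\le\sqrt\epsilon$. It follows that

$$\sigma_k|\varphi_k(z)|\ge\gamma_0\doteq\frac1{(m+1)U},\qquad\sigma_k\le(m+1)C_K\sqrt\epsilon .$$

Fix $\epsilon$ so small that $\nu_\epsilon\in\mathcal V$ and $\sigma_k<\delta$.

It remains to pass from $\nu_\epsilon$ to an open set. Choose an even continuous function $\chi:\mathbb R\to[0,1]$ that equals $1$ at this $\sigma_k$ and vanishes near $0$ and outside $(-\delta,\delta)$. For any $\nu$, put

$$R_0(\nu)=\operatorname{Tr}\chi(L_\nu)=\sum_l\chi(\sigma_l),$$
$$R_1(\nu)=\big\langle\chi(L_\nu)K(\cdot,z),K(\cdot,z)\big\rangle_{L^2_\nu}=\sum_l\chi(\sigma_l)\sigma_l^2\varphi_l^2(z).$$

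Both functions are weakly continuous. Indeed, for a polynomial $P$, the quantities $\operatorname{Tr}(L_\nu^2P(L_\nu))$ and $\langle P(L_\nu)K(\cdot,z),K(\cdot,z)\rangle$ are finite sums of integrals of continuous functions against product measures $\nu^{\otimes j}$. Approximate $\chi(s)/s^2$ and $\chi(s)$ by polynomials within $\eta$ on $[-C_K,C_K]$. This approximates $R_0$ and $R_1$ within $C_K^2\eta$, uniformly in $\nu$.

Let $\gamma^2=\gamma_0^2/(m+2)$ and $\mathcal W=\{\nu\in\mathcal V:R_1(\nu)>\gamma^2R_0(\nu)\}$. This set is open. It contains $\nu_\epsilon$, because $R_1(\nu_\epsilon)\ge\gamma_0^2$ and $R_0(\nu_\epsilon)\le m+1$. For $\nu\in\mathcal W$, the sum $\sum_l\chi(\sigma_l)\big(\sigma_l^2\varphi_l^2(z)-\gamma^2\big)$ has a positive term, which gives (10). ■

## IV. Error bounds for local and global estimators

In this section $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$, and $\|f\|_D^2=\frac1n\sum_if(x_i)^2$. Let $\bar f_{D,\lambda}=f_{\bar\alpha}$ be the solution of (1) with each $y_i$ replaced by $f_\rho(x_i)$. It is the conditional expectation of $f_{D,\lambda}$ given the inputs.

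We need a local bound for $\beta\le\frac12$ that depends on the marginal only through $\kappa$. Its proof uses the standard comparison of regularized empirical and population operators, which is also a basic tool in [3], [5].

**Proposition IV.1.** *Let $K$ be continuous and symmetric, $0<\beta\le\frac12$ and $\rho\in\mathcal P_\beta$. Suppose that $\max\{1,\kappa(\rho_X)\}\le\kappa<\infty$. For $\lambda=\mu^2$ with $0<\mu\le1$, put $R=\kappa^2/\mu$ and $\Theta=64R^3e^{-n/(10R)}$. Then*

$$\mathbf E\|f_{D,\lambda}-\bar f_{D,\lambda}\|_\rho^2\le\frac{5\kappa^2}{2n\mu}+\Theta,\qquad\mathbf E\|\bar f_{D,\lambda}-f_\rho\|_\rho^2\le144\mu^{2\beta}+\Theta .$$

*Proof:* We work on the support of $\rho_X$. Define
$$\Psi(x)=(\sqrt{\sigma_l}\varphi_l(x))_l\in\ell^2,\qquad J=\operatorname{diag}(\zeta_l),\qquad\Sigma=\operatorname{diag}(\sigma_l).$$
Then $\|\Psi(x)\|\le\kappa$ and $\mathbf E\,\Psi(x)\otimes\Psi(x)=\Sigma$.

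For $x$ in the support, $K(x,\cdot)$ is orthogonal to the null space of $L_{\rho_X}$. Hence
$$K(x,x')=\langle\Psi(x),J\Psi(x')\rangle$$
for almost every $x'$. The map $\Psi$ is bounded and has continuous coordinates, so it is weakly continuous. The identity therefore holds for all $x,x'$ in the support. Put $A=\frac1n\sum_i\Psi(x_i)\otimes\Psi(x_i)$ and $B=JAJ$.

*Step 1: concentration.* We use the following two-sided form of [12, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le R$ and $\sum_i\mathbf EZ_i^2\le V$, and let $v=\|V\|$. Then for $u\ge\sqrt v+R/3$,

$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge u\Big\}\le\frac{8\operatorname{Tr}V}{v}\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$

Take $\xi_i=(\Sigma+\mu)^{-1/2}\Psi(x_i)$, $\Gamma=\Sigma(\Sigma+\mu)^{-1}$ and $Z_i=\xi_i\otimes\xi_i-\Gamma$. Here $\|\xi_i\|^2\le R$, $\Gamma\le I$ and $\operatorname{Tr}\Gamma\le R$. Let $V$ be $nR\Gamma$ with its first diagonal entry raised to $nR$. Then $v=nR$ and $\operatorname{Tr}V/v\le2R$.

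The value $u=n/2$ is admissible when $n\ge6R$. Apply the inequality to finite sections and pass to the limit. We find that the event

$$\Omega:\quad\tfrac12(\Sigma+\mu)\le A+\mu\le\tfrac32(\Sigma+\mu)$$

has $\mathbb P(\Omega^c)\le16Re^{-n/(10R)}$. For $n<6R$ this bound is trivial.

Since $J$ commutes with $\Sigma$, the operator $B$ satisfies the same inequalities on $\Omega$. Thus on $\Omega$,

$$\Sigma\le2A+\mu,\qquad B\le3A+2\mu,\qquad A\le3(B+\mu),\qquad\Sigma\le2(B+\mu). \tag{11}$$

*Step 2: a norm comparison.* For $\alpha\in\mathbb R^n$, let $w=\sum_i\alpha_iJ\Psi(x_i)$. Then $f_\alpha=\langle\Psi(\cdot),w\rangle$, so $\|f_\alpha\|_\rho^2=\langle\Sigma w,w\rangle$ and $\|f_\alpha\|_D^2=\langle Aw,w\rangle$.

The Cauchy–Schwarz inequality gives $\|w\|^2\le(n|\alpha|^2)^{1/2}\langle Bw,w\rangle^{1/2}$. Hence on $\Omega$,

$$3\mu\|w\|^2\le\langle Bw,w\rangle+\tfrac94\lambda n|\alpha|^2\le3\|f_\alpha\|_D^2+2\mu\|w\|^2+\tfrac94\lambda n|\alpha|^2 .$$

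Together with $\Sigma\le2A+\mu$, this yields

$$\|f_\alpha\|_\rho^2\le5Q(\alpha),\qquad Q(\alpha)\doteq\|f_\alpha\|_D^2+\lambda n|\alpha|^2. \tag{12}$$

*Step 3: variance.* Let $\mathbb K=\frac1n(K(x_i,x_j))_{i,j}$ and $\eta_i=y_i-f_\rho(x_i)$. Then $n(\alpha_D-\bar\alpha)=(\mathbb K^2+\lambda)^{-1}\mathbb K\eta$, so
$$Q(\alpha_D-\bar\alpha)=\tfrac1n\,\eta^\top\mathbb K^2(\mathbb K^2+\lambda)^{-1}\eta .$$
The factorization of $K$ through $\Psi$ gives $\operatorname{Tr}|\mathbb K|\le\kappa^2$. Also $s^2/(s^2+\mu^2)\le|s|/(2\mu)$. Given the inputs, the expectation of $Q(\alpha_D-\bar\alpha)$ is therefore at most $\kappa^2/(2n\mu)$. By (12), the contribution of $\Omega$ to the first error is at most $5\kappa^2/(2n\mu)$.

*Step 4: bias.* Let $f^*=\langle\Psi(\cdot),w^*\rangle$ be the projection of $f_\rho$ onto the span of the $\varphi_l$ with $\sigma_l\ge\mu$. Since $\beta\le\frac12$,
$$\|f_\rho-f^*\|_\rho^2\le\mu^{2\beta},\qquad\mu\|w^*\|^2\le\mu^{2\beta}.$$

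Define $\alpha_i'=\frac1n\langle J\Psi(x_i),(B+\mu)^{-1}w^*\rangle$. Then
$$\lambda n|\alpha'|^2=\mu^2\langle B(B+\mu)^{-2}w^*,w^*\rangle\le\mu^{2\beta},\qquad f^*-f_{\alpha'}=\langle\Psi(\cdot),\mu(B+\mu)^{-1}w^*\rangle .$$
By (11), on $\Omega$ we have $\|f^*-f_{\alpha'}\|_D^2\le3\mu^{2\beta}$ and $\|f^*-f_{\alpha'}\|_\rho^2\le2\mu^{2\beta}$.

The vector $\bar\alpha$ minimizes a nonnegative quadratic function whose quadratic part is $Q$. Hence on $\Omega$,

$$Q(\alpha'-\bar\alpha)\le\|f_{\alpha'}-f_\rho\|_D^2+\lambda n|\alpha'|^2\le7\mu^{2\beta}+2\|f_\rho-f^*\|_D^2 .$$

The right side has expectation at most $9\mu^{2\beta}$. By (12) and the triangle inequality, the contribution of $\Omega$ to the second error is at most $3(45+2+1)\mu^{2\beta}$.

*Step 5: the complement.* Comparison with $\alpha=0$ in (1) gives $\sum_i|\alpha_i|\le1/\mu$ for both $\alpha_D$ and $\bar\alpha$. Since $|K|\le\kappa^2$ on the support, both squared errors are always at most $4R^2$. So $\Omega^c$ contributes at most $\Theta$. ■

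For the lower bounds, we use the fact that a sample confined to $G$ produces a hypothesis space with a missing direction.

**Proposition IV.2.** *Let $K$ be continuous and symmetric, and let $0<\beta\le1$.*

(i) *If $\rho_X(\{z\})\ge\epsilon>0$, then $K(\cdot,z)=|L_{\rho_X}|^\beta g$ for some $g$ with $\|g\|_\rho\le C_K\epsilon^{-\beta/2}$.*

(ii) *Let $(G,c,z)$ be a singular triple. Suppose that each point of $G$ has $\rho_X$-mass at least $w>0$, and that $N_t\,\rho_X(X\setminus G)\le\frac12$. Then for any choice of the $\lambda_s$,*

$$\mathcal R_t(\rho)\ge\frac{w}{2|c|^2}\Big(\sum_{x\in G}c_xf_\rho(x)\Big)^2. \tag{13}$$

*Proof:* (i) The section $K(\cdot,z)$ is the image of $\mathbf 1_{\{z\}}/\rho_X(\{z\})$ under $L_{\rho_X}$. Hence $K(\cdot,z)=\sum_lk_l\varphi_l$, with $\sum_lk_l^2\le C_K^2$ and $\sum_lk_l^2\sigma_l^{-2}\le1/\epsilon$. Hölder's inequality gives $\sum_lk_l^2\sigma_l^{-2\beta}\le C_K^2\epsilon^{-\beta}$.

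(ii) Let $\ell(f)=\sum_{x\in G}c_xf(x)$. By symmetry, $\ell(K(\cdot,x'))=h(x')$, which vanishes for $x'\in G$. With probability at least $\frac12$, all $N_t$ inputs lie in $G$, and then $\ell(F_t)=0$. Since $\ell(f)^2\le|c|^2\|f\|_\rho^2/w$, the bound follows on taking $f=F_t-f_\rho$. ■

## V. Proofs of the classification and the learning rates

We use two standard facts about $\mathcal M(X)$. The finitely supported measures are dense, and the measures of full support form a dense $G_\delta$ set.

**Proof of Theorem II.1.** By Proposition III.1, (c) implies (a) and (b).

Suppose that $\operatorname{ind}K=\infty$. For $j\in\mathbb N$, consider the measures for which every choice of eigenfunctions has $\sigma_l\|\varphi_l\|_\infty>j\omega(\sigma_l)$ for some $l$. Let $\mathcal O_j$ be the interior of this set. We show that $\mathcal O_j$ is dense.

Any nonempty open set $\mathcal V$ contains a measure with finite support $S$. By Lemma III.2(ii), there is a singular triple with $G\supseteq S$. Giving small masses to the points of $G\setminus S$, we obtain $\nu_0\in\mathcal V$ with support $G$.

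Let $\gamma$ be given by Proposition III.2, and choose $\delta$ so that $\omega<\gamma/j$ on $(0,\delta)$. The resulting open set $\mathcal W\subset\mathcal V$ lies in $\mathcal O_j$, so $\mathcal O_j$ is dense.

By Baire's theorem, the measures of full support in $\bigcap_j\mathcal O_j$ form a dense $G_\delta$ set, and (4) holds on it. For $\omega(\sigma)=\sqrt\sigma$ this gives $\sup_l\sigma_l\|\varphi_l\|_\infty^2=\infty$. So both (a) and (b) fail. ■

**Proof of Theorem II.2.** The quantity $\kappa$ is unchanged when $K$ is replaced by $-K$. If $K$ is positive semi-definite, then (9) gives $\kappa^2(\nu)\le\max_xK(x,x)$. The hyperbolic case is in Proposition III.1.

In all other cases, Lemma III.2(i) provides a singular triple. Apply Proposition III.2 with $\nu_0$ uniform on $G$. Every $\nu\in\mathcal W$ of full support has $\kappa^2(\nu)\ge\gamma^2/\delta$, and $\delta$ is arbitrary.

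If $X$ is as in Corollary II.1, the measures with smooth positive densities are dense in $\mathcal M(X)$. So $\nu$ can be chosen among them, as claimed in comment 4). ■

**Proof of Theorem II.3.** *Upper bounds.* Let $\kappa=\max\{1,\kappa(\rho_X)\}$ be finite, and put $\mu_s=N_s^{-1/(2\beta+1)}$. We write $\preceq$ for inequality up to a constant depending only on $\beta,p,a_1,a_2$ and an upper bound for $\kappa$.

The product $n_s\mu_s$ is of order $s^{(2\beta p-1)/(2\beta+1)}$, a positive power of $s$. So the remainder $\Theta$ in Proposition IV.1 decays faster than any power of $s$, and it can be absorbed into the main terms.

Given the inputs, the differences $f_{D_s,\lambda_s}-\bar f_{D_s,\lambda_s}$ are independent and centered. Using convexity for the remaining part, we obtain

$$\begin{aligned}\mathcal R_t(\rho)&\le\sum_{s=1}^t\frac{n_s^2}{N_t^2}\mathbf E\|f_{D_s,\lambda_s}-\bar f_{D_s,\lambda_s}\|_\rho^2+\sum_{s=1}^t\frac{n_s}{N_t}\mathbf E\|\bar f_{D_s,\lambda_s}-f_\rho\|_\rho^2\\&\preceq\frac1{N_t\mu_t}+\frac1{N_t}\int_0^{N_t}u^{-\frac{2\beta}{2\beta+1}}\,du\ \preceq\ N_t^{-\frac{2\beta}{2\beta+1}}.\end{aligned}$$

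The upper bounds in (i) and (ii) now follow from Theorems II.2 and II.1, respectively.

*Lower bound in (i).* Take a singular triple from Lemma III.2(i), and let $\pi$ be the uniform measure on $G$. With $\epsilon=1/(2N_t)$, set

$$\rho_X=(1-\epsilon)\pi+\epsilon\delta_z,\qquad y=f_\rho(x)=C_K^{-1}\epsilon^{\beta/2}K(x,z).$$

Then $\rho\in\mathcal P_\beta$ by Proposition IV.2(i). Since $h(z)=1$, inequality (13) gives
$$\mathcal R_t(\rho)\ge\frac{(2N_t)^{-\beta}}{4|G||c|^2C_K^2}.$$

*Lower bound in (ii).* Fix a dense sequence $(v_k)$ in $X$. We construct singular triples $(G_k,c^{(k)},z_k)$, with functions $h_k$ as in (8), and increasing times $t_k$.

At step $k$, Lemma III.2(ii) gives a triple whose set $G_k$ contains $v_k$ and all earlier $G_j$ and $z_j$. Put $w_1=\frac12$, and $w_k=\epsilon_{k-1}/2$ for $k\ge2$. Define

$$b_k=\frac{4^{-k-\beta}w_k}{8|G_k||c^{(k)}|^2C_K^2},\qquad\epsilon_k=\frac1{4N_{t_k}},\qquad\tau_k=2^{-k}C_K^{-1}\epsilon_k^{\beta/2}.$$

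The number $b_k$ does not depend on $t_k$. So we can choose $t_k$ large enough that $\epsilon_k\le w_k/2$, that $b_k\log N_{t_k}\ge1$, and, for $k\ge2$, that $\tau_k\le\tau_{k-1}/3$.

Let $\pi_k$ be the uniform measure on $G_k$. The measure $\sum_k(w_k\pi_k+\epsilon_k\delta_{z_k})$ has mass at most $1$. Placing the remaining mass on $G_1$ gives a probability measure $\rho_X$ of full support. Set
$$y=f_\rho(x)=\sum_k\tau_kK(x,z_k).$$
Then $\rho\in\mathcal P_\beta$ by Proposition IV.2(i).

By construction, $\rho_X(X\setminus G_k)\le2\epsilon_k=1/(2N_{t_k})$. Since $h_k(z_j)=0$ for $j<k$ and $|h_k|\le1$,

$$\sum_{x\in G_k}c_x^{(k)}f_\rho(x)=\tau_k+\sum_{j>k}\tau_jh_k(z_j)\ge\frac{\tau_k}2 .$$

Now (13), with $w=w_k/|G_k|$, gives $\mathcal R_{t_k}(\rho)\ge b_kN_{t_k}^{-\beta}\ge N_{t_k}^{-\beta}/\log N_{t_k}$. ■

**Proof of Corollary II.1.** For the multiquadric and the distance, every kernel matrix at $m\ge2$ distinct points has one positive and $m-1$ negative eigenvalues [13]. So both kernels satisfy Assumption II.2 and have index one. Their diagonals are $1$ and $0$, respectively. Parts (i) and (ii) follow from Theorems II.1 and II.2.

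*Gaussians.* Write $K(x,x')=\int e^{i\langle\xi,x-x'\rangle}k(\xi)\,d\xi$, where $k$ is real, even and continuous, has Gaussian decay, and takes both signs.

If $u\in L^2(|k|d\xi)$, the Fourier transforms of $uk$ and $u|k|$ are real analytic. If either of them vanishes on a neighborhood of $0$, then $u=0$ in $L^2(|k|d\xi)$. This has two consequences. Applied to exponential sums $u$, it shows that the sections are independent. It also shows that the exponentials $e^{i\langle\xi,x\rangle}$, $x\in X$, span a dense subspace of $L^2(|k|d\xi)$.

The Hermitian form $\int|u|^2k\,d\xi$ is positive definite on subspaces of any finite dimension supported in $\{k>0\}$. By density, it is also positive definite on subspaces of exponential sums of any finite dimension. On exponential sums it is the form of a kernel matrix, so $q_+(K)=\infty$. In the same way, $q_-(K)=\infty$.

*Sigmoid.* Suppose that $\sum_jc_jK(\cdot,x_j)=0$ for distinct points $x_j$. Choose a unit vector $v$ for which the numbers $u_j=a\langle x_j,v\rangle$ are distinct. The meromorphic function $\sum_jc_j\tanh(u_js+b)$ then vanishes identically.

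If $u_j\ne0$, the poles of $\tanh(u_js+b)$ lie on the line $\operatorname{Re}s=-b/u_j$. These lines are distinct, so $c_j=0$. At most one term remains, namely a constant $c_j\tanh b$, and it must vanish too. Thus the sections are independent.

The series $\tanh(as+b)=\sum_kp_ks^k$ has a finite radius of convergence and no real singularity. By Pringsheim's theorem, infinitely many $p_k$ are positive and infinitely many are negative. Near $0$ we have $K(sv,s'v)=\sum_kp_ks^ks'^k$.

Take divided differences in both variables at the nodes $0,\eta,\dots,m\eta$. This transforms the kernel matrix into a congruent matrix that tends to $\operatorname{diag}(p_0,\dots,p_m)$ as $\eta\to0$. Hence $q_\pm(K)=\infty$. ■

**Proof of Theorem II.4.** We use compound kernels, as in the spectral theory of totally positive kernels [14]. Let
$$T_m=\{0\le x_1<\dots<x_m\le1\},\qquad\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i),\qquad b_m=\prod_{j<m}\frac1{j!}.$$
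The Harish-Chandra–Itzykson–Zuber formula [15] states that

$$K_m(\mathbf x,\mathbf z)\doteq(-1)^{\frac{m(m-1)}2}\det(e^{-x_iz_j})=b_m\Delta(\mathbf x)\Delta(\mathbf z)\int_{U(m)}e^{-\operatorname{Tr}(\operatorname{diag}(\mathbf x)U\operatorname{diag}(\mathbf z)U^*)}\,dU,$$

where $dU$ is the Haar probability measure on the unitary group. For $\mathbf x,\mathbf z\in T_m$, the integral lies in $[e^{-m},1]$.

In particular, all kernel matrices are invertible, and the ratios of their successive leading minors alternate in sign. This gives Assumption II.2 and $\operatorname{ind}K=\infty$.

Suppose that $L_\nu$ has at least $m$ nonzero eigenvalues. On $L^2(T_m,\nu^{\otimes m})$, the kernel $K_m$ represents the $m$-th exterior power of $L_\nu$, up to sign. The norm of this operator is $s_m=\sigma_1\cdots\sigma_m$. The function $\Phi_m(\mathbf x)=\det(\varphi_i(x_j))_{i,j\le m}$ is a unit eigenfunction whose eigenvalue has this modulus. By the Cauchy–Binet formula, its eigenvalue equation holds at every point of $T_m$.

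Since $K_m>0$, Jentzsch's theorem shows that the eigenvalue of largest modulus is unique, positive and simple, with a positive eigenfunction. Choosing the signs of $\varphi_1,\varphi_2,\dots$ in turn, we may assume that $\Phi_m>0$.

Put $I_m=\int_{T_m}\Delta\Phi_m\,d\nu^{\otimes m}$. The eigenvalue equation and its inner product with $\Phi_m$ give

$$e^{-m}\le\frac{s_m\Phi_m(\mathbf x)}{b_mI_m\Delta(\mathbf x)}\le1,\qquad e^{-m}\le\frac{s_m}{b_mI_m^2}\le1 .$$

Hence $e^{-2m}b_m\Delta^2\le s_m\Phi_m^2\le e^mb_m\Delta^2$.

Divide the upper bound for $m$ by the lower bound for $m-1$, with the convention $\Phi_0=s_0=b_0=1$. For $\mathbf z\in T_{m-1}$ and $x\in[0,1]$, we obtain

$$\sigma_m\Phi_m^2(\mathbf z,x)\le\frac{e^{3m}}{(m-1)!}\,\Phi_{m-1}^2(\mathbf z).$$

Expanding $\Phi_m(\mathbf z,x)$ along its last column and using orthonormality gives
$$\varphi_m(x)=\int_{T_{m-1}}\Phi_m(\mathbf z,x)\Phi_{m-1}(\mathbf z)\,d\nu^{\otimes(m-1)}(\mathbf z).$$
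Therefore $\sigma_m\varphi_m^2(x)\le e^{3m}/(m-1)!$. This bound is summable in $m$ and independent of $\nu$ and $x$. ■

## References

[1] H. W. Sun and Q. Wu, "Least square regression with indefinite kernels and coefficient regularization," *Applied and Computational Harmonic Analysis*, vol. 30, no. 1, pp. 96–109, 2011.

[2] Q. Wu, "Regularization networks with indefinite kernels," *Journal of Approximation Theory*, vol. 166, pp. 1–18, 2013.

[3] Z. C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, no. 3, pp. 662–701, 2019.

[4] L. Shi, "Distributed learning with indefinite kernels," *Analysis and Applications*, vol. 17, no. 6, pp. 947–975, 2019.

[5] Y. Mao, L. Shi, and Z. C. Guo, "Coefficient-based regularized distribution regression," arXiv:2208.12427, 2022.

[6] W. S. Pan and H. W. Sun, "Coefficient dependent regularization regression with indefinite kernels for streaming data," 2023.

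[7] X. Q. Zheng, H. W. Sun, and Q. Wu, "Regularized least square kernel regression for streaming data," *Communications in Mathematical Sciences*, vol. 19, no. 6, pp. 1533–1548, 2021.

[8] S. Jeong and A. Townsend, "Extending Mercer's expansion to indefinite and asymmetric kernels," arXiv:2409.16453, 2024.

[9] N. Monod and P. Py, "Self-representations of the Möbius group," arXiv:1805.12479, 2018.

[10] S. Fischer and I. Steinwart, "Sobolev norm learning rates for regularized least-squares algorithms," *Journal of Machine Learning Research*, vol. 21, no. 205, pp. 1–38, 2020.

[11] J. C. Mairhuber, "On Haar's theorem concerning Chebychev approximation problems having unique solutions," *Proceedings of the American Mathematical Society*, vol. 7, pp. 609–615, 1956.

[12] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, no. 1–2, pp. 1–230, 2015.

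[13] C. A. Micchelli, "Interpolation of scattered data: Distance matrices and conditionally positive definite functions," *Constructive Approximation*, vol. 2, pp. 11–22, 1986.

[14] A. Pinkus, "Spectral properties of totally positive kernels and matrices," in *Total Positivity and Its Applications*. Kluwer, 1996, pp. 477–511.

[15] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *Journal of Mathematical Physics*, vol. 21, no. 3, pp. 411–421, 1980.
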